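# From Moment Matching to Symmetry: How Four Signs Determine RL Transfer Between Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) analyzes a model that is pre-trained on one parity and then rewarded for a different one. The main theorem there states that population rejection fine-tuning converges to accuracy 3/4 with features that express the product of the two parities, and stays at 1/2 with linear features. Its proof proposes a predictor for each token position and verifies moment equations under several reward-conditioned distributions. We give a shorter, self-contained proof that uses no moment equations. A regularized logistic fit is unique, so it inherits the sign symmetries of its data. A degree count then shows that the fits at the first two positions depend on at most three signs, and they can be read off as conditional probabilities. We recover both parts of the theorem under the original hypotheses, with the exact policy at every round, as well as the extension to last-token noise.

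## 1 Introduction

Whether reinforcement learning (RL) can move a language model to a task it was not pre-trained on is hard to settle at scale, which makes solvable examples valuable. Anonymous (2026), hereafter *the source paper*, provides one. A base policy occasionally writes out a chain of thought (CoT) for one parity, and otherwise guesses. The reward asks for a second, uncorrelated parity. With rich enough features, RL teaches the policy to use its old CoT exactly where the two parities agree.

The final policy is simple, but the distributions used to train it are less so, because conditioning on the reward correlates the input with the response. The source paper writes these distributions out and checks candidate predictors against every feature. It does so separately for the first round, for a family of distributions covering the rich features, and for the later rounds with linear features. This note asks:

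*Can the fitted policies be identified without computing these moments?*

They can. Up to the second token, the training data depend on the prefix only through four signs, and every monomial that involves the fourth has too high a degree to be a feature. Symmetry forces the fit to ignore that sign. Once it is averaged out, a short answer is accepted with probability 1/2, and an RL round becomes one application of Bayes' rule.

**Our contributions.**

- **One reduction for all rounds and both feature classes.** A single degree count (Lemma 3) replaces the moment computations in Propositions 3–5 and Lemma 5 of the source paper.
- **The theorem at full strength.** Our Propositions 3 and 4 are the formal versions of its main result (its Corollary 1 and Proposition 5). Our Proposition 5 is its noise extension (its Proposition 6).
- **One convention fewer.** The source paper prescribes the second-token policy at prefixes absent from the training data. Our proof shows that the regularized fits converge to the prescribed values there as well.

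## 2 Related Work

**RL post-training on parities.** The model and the results reproved here are due to Anonymous (2026), whose proof is the only earlier one we know. We keep several of its ingredients: the relative-entropy argument for removing the regularizer, the scores in (7), the use of odds to solve the recursion, and the last-token feature in Appendix E. The critical degree $m-k-1$ also appears in its moment calculation.

That work builds on Tsilivis et al. (2026), who study the short/long mixture without target shift. They obtain the recursion $q\mapsto 2q/(1+q)$ and prove guarantees for stochastic gradient descent. Linear autoregressive models of this kind come from Malach (2023), and the RL objective is that of STaR (Zelikman et al., 2022). For unrestricted policies, refitting is known to amount to reweighting by the reward (Dayan and Hinton, 1997; Štrupl et al., 2021). Rubin and Ringel (2026) and Le (2026) study RL on parities with other policy classes.

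**Symmetry in optimization and learning.** It is classical that an invariant convex problem has an invariant solution (Boyd and Vandenberghe, 2004, Exercise 4.4; Gatermann and Parrilo, 2004). Sign symmetries have been used for lower bounds on gradient descent (Abbe and Boix-Adserà, 2022) and to explain vanishing weights under weight decay (Ziyin, 2023). Lemma 1 is an instance of this principle. Our contribution is to apply it to the reward-conditioned data.

## 3 Formal Setting

We use the model of the source paper. Let $d=2m$, $1\le k<m$ and $0<p<1$, and put $s:=m-k$ and $r:=\max\{k,2\}$. Inputs $x$ are uniform on $\{\pm1\}^d$, and $\chi_j(x):=x_1\cdots x_j$. The old target $\chi_m$ and the new target $\chi_s$ coincide exactly when the *agreement gate*
$$g:=x_{s+1}\cdots x_m$$
equals $1$.

**Pre-training.** The old CoT is $L(x):=(\chi_1(x),\dots,\chi_m(x),\mathtt{EOS})$. It obeys the recurrence
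$$y_\ell=y_{\ell-1}x_\ell,\qquad 3\le \ell\le m. \tag{1}$$
For $q:\{\pm1\}\to[0,1)$, let $\pi[q]$ be the policy that emits $L(x)$ with probability $q(g)$, and each *short* response $(\pm1,\mathtt{EOS})$ with probability $(1-q(g))/2$. The initial policy is $\pi_0:=\pi[p]$, with $q$ constant.

**Post-training.** A response *succeeds* if its last sign is $\chi_s(x)$. We write $\mathrm{Acc}(\pi)$ for the probability of success and $\mathrm{Long}(\pi)$ for the probability of a response with $m$ signs. The *accepted law* of $\pi_n$ is the joint law of input and response conditioned on success. The policy $\pi_{n+1}$ is fitted to this law, one position at a time, as follows.

**Definition 1 (Logistic coarsening).** Let $U$ be a prefix taking finitely many values, $B\in\{\pm1\}$ a label, and $\Phi$ a finite set of features. A *score* is a function $f_w=\sum_{\varphi\in\Phi}w_\varphi\varphi$. For $\lambda>0$, let $w_\lambda$ be the unique minimizer of
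$$R(w)+\tfrac\lambda2\|w\|_2^2,\qquad R(w):=\mathbb E\log\big(1+e^{-Bf_w(U)}\big).$$
The *coarsening* gives $B=1$ the probability $\lim_{\lambda\downarrow0}\sigma(f_{w_\lambda}(u))$ at prefix $u$, where $\sigma(z):=1/(1+e^{-z})$.

**Features.** The two models, with their standing hypotheses, are:

| Model | Position 1: monomials in $x$ | Position 2: monomials in $(x,y_1)$ | Hypotheses |
|---|---|---|---|
| Rich | degrees $1,\dots,k+1$ | degrees $0,\dots,r$ | $r+1<s$ |
| Linear | degree $1$ | degrees $0,1$ | $k\ge2,\ s\ge3$ |

Position 2 has one binary fit for each of the tokens $+1$, $-1$ and $\mathtt{EOS}$. The three probabilities will turn out to sum to one. Each position $3\le\ell\le m$ is fitted on the accepted long responses, with any features whose span contains $y_{\ell-1}x_\ell$. Position $m+1$ emits $\mathtt{EOS}$. As in the source paper, the linear model is defined to follow (1) at later prefixes outside the training support.

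*Remark 1.* At Position 2, the source paper takes the limit in Definition 1 only on the training support, and extends the resulting formulas by convention. The extension matters, because the policy generates wrong short answers that are never accepted. We show that the limit exists at every prefix $(x,y_1)$ and is given by the same formulas. Both definitions therefore produce the same policies.

## 4 Theoretical analysis

### 4.1 Four signs and the 3/4 limit

**Coordinates.** Alongside $g$, define
$$a:=x_1y_1,\qquad b:=x_1x_2,\qquad \xi:=x_2x_3\cdots x_s.$$
The signs $b,g,\xi$ are independent and uniform. Indeed, since $s\ge3$, each contains a coordinate ($x_1$, $x_m$ and $x_3$, respectively) that is absent from the other two.

Read $\mathtt{EOS}$ as the number $0$ and put $c:=by_2$. Given $x$, the pair $(a,c)$ encodes the first two tokens. It equals $(1,1)$ for the old CoT and $(\pm1,0)$ for the short responses.

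**The reward.** We have $\chi_s=x_1\xi$. A long response obeying (1) ends in $y_2x_3\cdots x_m=c\chi_m=cg\chi_s$. Hence
$$\begin{aligned}&\text{a short response succeeds}&&\iff a=\xi,\\ &\text{a long response obeying (1) succeeds}&&\iff c=g.\end{aligned}\tag{2}$$

**Main result.**

**Proposition 1 (Informal; Anonymous, 2026).**

*i) In the rich model, $\mathrm{Acc}(\pi_n)\to3/4$ and $\mathrm{Long}(\pi_n)\to1/2$.*

*ii) In the linear model, $\mathrm{Acc}(\pi_n)=1/2$ and $\mathrm{Long}(\pi_n)=p$ for all $n\ge1$.*

Both parts follow from (2), once we know which signs the fits depend on. Rich fits ignore $\xi$. To them, a short response is accepted with probability $1/2$ and the old CoT with probability $(1+g)/2$, so each round multiplies the odds of the CoT by $1+g$. Linear fits ignore $g$ as well. To them, every response is accepted with probability $1/2$, so the reward has no effect.

Appendices A and B justify ignoring these signs. Appendices C and D give the formal statements and their proofs.

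### 4.2 Perfect accuracy under last-token noise

Suppose that the initial policy flips the last sign of its CoT with probability $\varepsilon\in(0,1)$. Long responses are then accepted on both sides of the gate, and the last position can learn the corrected answer in one round.

**Proposition 2 (Informal; Anonymous, 2026).** *In the rich model with last-token noise, $\mathrm{Acc}(\pi_n)\to1$ and $\mathrm{Long}(\pi_n)\to1$.*

Appendix E gives the formal statement and proof.

## 5 Limitations & Discussion

Like the original, our proof concerns exact population fits with prescribed features. It gives no bound on samples or training time and makes no claim about transformers. It relies on the uniform inputs and monomial features of the source model. Appendix E of the source paper also computes first-round fits for constant and quadratic features. The main theorem does not need these, and we do not rederive them.

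The proof also explains the hypothesis $r+1<s$. It says exactly that no product of the four signs involving $\xi$ is a feature at Position 2.

## AI use statement

This note, including its proofs, was written by an AI model. It has not been checked by a human or a proof assistant.

## A Two properties of logistic coarsenings

The first lemma restricts what a fit can depend on, and the second identifies its limit. Products of monomials are reduced using $u_i^2=1$, and the empty product is allowed.

**Lemma 1 (Symmetry).** *Let $U\in\{\pm1\}^N$ and let the features be monomials. Suppose that, for each label $t$, the mass $\mathbb P(U=u,B=t)$ depends on $u$ only through monomials $\psi_1(u),\dots,\psi_j(u)$. Then $w_\lambda$ vanishes on every feature that is not a product of some of the $\psi_i$.*

*Proof.* Let $\varphi$ be such a feature. Monomials correspond to linear forms over $\mathbb F_2$, and a form outside the span of other forms does not vanish on their common kernel. So some $z\in\{\pm1\}^N$ has $\psi_i(z)=1$ for all $i$ and $\varphi(z)=-1$.

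Multiplying $U$ coordinatewise by $z$ preserves the law of $(U,B)$. Hence the map $w_\psi\mapsto\psi(z)w_\psi$, for $\psi\in\Phi$, preserves $R$. It also preserves $\|w\|_2$, so it fixes the unique minimizer $w_\lambda$. It negates the weight of $\varphi$, which must therefore be zero. □

**Lemma 2 (Calibration).** *Let $V=v(U)$ and $h(V):=\mathbb P(B=1\mid V)$. Suppose that*

*(i) for every $\lambda>0$, $f_{w_\lambda}(u)$ depends on $u$ only through $v(u)$;*

*(ii) some sequence of scores $f_M$ has $\sigma(f_M(u))\to h(v(u))$ on the support of $U$.*

*Then the coarsening exists and equals $h(v(u))$ at every $u$ with $\mathbb P(V=v(u))>0$.*

*Proof.* Let $H$ be the conditional entropy of $B$ given $V$. By (ii), $\inf R\le H$. For every $w$ we have $R(w_\lambda)\le R(w)+\frac\lambda2\|w\|_2^2$, so $\limsup_{\lambda\downarrow0}R(w_\lambda)\le H$. By (i) and Pinsker's inequality for the binary relative entropy,
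$$R(w_\lambda)-H=\mathbb E\,\mathrm{kl}\big(h(V)\,\|\,\sigma(f_{w_\lambda}(U))\big)\ \ge\ 2\,\mathbb E\big(h(V)-\sigma(f_{w_\lambda}(U))\big)^2.$$
Thus the prediction converges to $h$ at each value of $V$ with positive mass. □

**Deterministic labels.** If $B=f_w(U)$ almost surely for some $w$, apply Lemma 2 with $V=U$ and $f_M=Mf_w$. The coarsening then reproduces the label on the training support. In particular, a position at which all accepted responses obey (1) learns (1) on its support.

## B Positions 1 and 2

**Lemma 3 (Signs visible to the fits).** *Suppose that, under the current policy,*
$$\mathbb P(a,c,\ \mathrm{success}\mid x)\ \text{ depends on } x \text{ only through } (g,\xi). \tag{3}$$
*Then, for every $\lambda>0$:*

- *in the rich model, the fitted probability of $a=1$ is a function of $g$, and the three fitted scores at Position 2 are functions of $(a,b,g)$;*
- *in the linear model, all four are constant.*

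*Proof.* **First position.** Since $y_1f(x)=a\cdot x_1f(x)$, this fit is the logistic regression of $a$ on the monomials $x_1\varphi$, $\varphi\in\Phi$. Summing (3) over $c$ shows that the accepted mass of $(x,a)$ depends on $x$ only through $g$ and $\xi$. By Lemma 1, $\varphi$ has zero weight unless $x_1\varphi\in\{1,g,\xi,g\xi\}$, that is,
$$\varphi\in\{x_1,\ x_1g,\ \chi_s,\ \chi_m\}.$$
These monomials have degrees $1$, $k+1$, $s$ and $m$. The rich model contains only the first two, and the linear model only the first.

**Second position.** For fixed $y_2$, the accepted mass of $(x,y_1,y_2)$ is a function of $a,b,g,\xi$, by (3) and $c=by_2$. By Lemma 1, only products of these four signs receive weight.

A product that involves $\xi$ contains $x_3,\dots,x_s$. It also contains an odd number of the variables $x_1,x_2,y_1$, because $\xi$ contains one of them and each of $a,b,g$ contains an even number. Its degree is therefore at least $s-1$, which is too large for either model. This leaves the products of $a,b,g$. When $k\ge2$, the nonconstant ones have degree at least $2$, so they are not linear features. □

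By (2), condition (3) holds for any policy that obeys (1) and whose law of $(a,c)$ given $x$ depends only on $g$.

## C Rich features

**Proposition 3 (Rich coarsening).** *In the rich model, $\pi_n=\pi[q_n]$ for every $n\ge1$, where*
$$q_n(-1)=0,\qquad q_n(1)=\frac{2^np}{1-p+2^np}.$$
*Consequently,*
$$\mathrm{Acc}(\pi_n)=\frac12+\frac{q_n(1)}4\longrightarrow\frac34,\qquad \mathrm{Long}(\pi_n)=\frac{q_n(1)}2\longrightarrow\frac12.$$

*Proof.* We show that one round takes $\pi[q]$, with $q(1)>0$, to $\pi[q']$, where
$$\frac{q'(g)}{1-q'(g)}=(1+g)\,\frac{q(g)}{1-q(g)}. \tag{4}$$

**Acceptance.** Under $\pi[q]$, the sign $\xi$ is uniform and independent of $(a,b,c,g)$. So by (2), given $(b,g)$, the probability of producing a response and succeeding is
$$q(g)\,\frac{1+g}2\ \text{ for }(a,c)=(1,1),\qquad \frac{1-q(g)}4\ \text{ for each of }(a,c)=(\pm1,0). \tag{5}$$
After normalization, this is the law of $(a,c)$ under $\pi[q']$. The accepted conditional probabilities are therefore the token probabilities of $\pi[q']$. Writing $\gamma:=2q'/(1+q')\in[0,1)$, they are
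$$\begin{aligned}\mathbb P(a=1\mid g)&=\tfrac12(1+q'(g)),\\ \mathbb P(y_2=t\mid a,b,g)&=\gamma(g)\,\mathbf 1\{a=1,\ b=t\},\qquad t=\pm1,\\ \mathbb P(y_2=\mathtt{EOS}\mid a,b,g)&=1-\gamma(g)\,\mathbf 1\{a=1\}.\end{aligned}\tag{6}$$
Since $q<1$, all eight values of $(a,b,g)$ have positive accepted mass.

**First two positions.** Apply Lemma 2 with $V=g$ at Position 1 and $V=(a,b,g)$ at Position 2. Lemma 3 gives condition (i).

For (ii), note that every real function of $g$ is affine in $g$. The first probability in (6) lies in $(0,1)$, so its logit is a combination of $1$ and $g$, both of which are features in the regression of $a$. At Position 2, let $\theta_M(g):=\sigma^{-1}(\gamma(g))$ if $\gamma(g)>0$, and $\theta_M(g):=-M$ otherwise. As $M\to\infty$, the sigmoids of
$$\theta_M(g)+M(a+tb-2)\qquad\text{and}\qquad-\theta_M(g)-M(a-1) \tag{7}$$
tend to the second and third lines of (6). These scores use only $1,a,b,g$, which have degree at most $r$. The coarsenings thus equal (6) at every prefix.

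**Later positions.** The new policy continues past Position 2 only with the prefix $(x_1,x_1x_2)$, and only if $q'(g)>0$. For such inputs, $L(x)$ has positive accepted mass. The later positions learn (1) on their supports, so the policy completes $L(x)$. Hence the new policy is $\pi[q']$.

Iterating (4) from $q=p$ gives the odds $(1+g)^np/(1-p)$, which is the stated $q_n$. Finally, $\pi[q_n]$ has accuracy $1/2$ when $g=-1$ and $(1+q_n(1))/2$ when $g=1$. Averaging over $g$ gives the formulas for $\mathrm{Acc}$ and $\mathrm{Long}$. □

## D Linear features

Let $\bar\pi$ draw $a$ and $y_2$ independently of each other and of $x$, with
$$\mathbb P(a=1)=\frac{1+p}2,\qquad \mathbb P(y_2=1)=\mathbb P(y_2=-1)=\frac p2,\qquad \mathbb P(y_2=\mathtt{EOS})=1-p, \tag{8}$$
and continue long responses by (1). Explicitly, for $t,u\in\{\pm1\}$, it emits $(t,\mathtt{EOS})$ with probability $(1-p)(1+ptx_1)/2$, and the long response beginning $(t,u)$ with probability $p(1+ptx_1)/4$.

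**Proposition 4 (Linear coarsening).** *In the linear model, $\pi_n=\bar\pi$ for every $n\ge1$. In particular, $\mathrm{Acc}(\pi_n)=1/2$ and $\mathrm{Long}(\pi_n)=p$.*

*Proof.* Let the current policy be $\pi_0$ or $\bar\pi$. In both cases $a$ and $y_2$ have the marginals (8), and $(a,c)$ is independent of $x$. Thus $g$ and $\xi$ are uniform and independent of $(a,b,c)$. By (2), success has probability $1/2$ given $(a,b,c)$. So the accuracy is $1/2$, and conditioning on success preserves the marginals (8).

By Lemma 3, the fits of $a$ and $y_2$ are constant. Both regressions contain the constant feature, so Lemma 2 with constant $V$ shows that they converge to (8). Later positions follow (1), on their supports by Lemma 2 and elsewhere by definition. The next policy is therefore $\bar\pi$, and induction completes the proof. □

## E Last-token noise

Following the source paper, modify the rich model in two ways. The initial policy independently flips the last sign of $L(x)$ with probability $\varepsilon\in(0,1)$. Position $m$ uses all monomials of degree at most $r$ in $(x,y_{m-1})$. Let $L^\star(x)$ be $L(x)$ with its last sign replaced by $\chi_s(x)$, and set $\rho_0(1):=1-\varepsilon$ and $\rho_0(-1):=\varepsilon$.

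**Proposition 5 (Last-token noise).** *For every $n\ge1$, the policy $\pi_n$ is $\pi[q_n]$ with $L$ replaced by $L^\star$, where*
$$q_n(g)=\frac{2^np\,\rho_0(g)}{1-p+2^np\,\rho_0(g)}.$$
*Consequently, $\mathrm{Long}(\pi_n)=\frac12\big(q_n(1)+q_n(-1)\big)\to1$ and $\mathrm{Acc}(\pi_n)=\frac12\big(1+\mathrm{Long}(\pi_n)\big)\to1$.*

*Proof.* Suppose that the current policy agrees with $\pi[q]$, where $q>0$, except at Position $m$. Suppose also that, given $x$, its long response succeeds with probability $\rho(g)>0$. Then (3) holds, and (5) holds with $\rho(g)$ in place of $(1+g)/2$. The proof of Proposition 3 therefore applies through Position $m-1$, with the factor $2\rho(g)$ in (4).

Every accepted long response equals $L^\star(x)$, and every input occurs with it. Its last sign is $y_{m-1}\prod_{i=s+1}^{m-1}x_i$, a feature of degree $k\le r$. This label is deterministic, so Position $m$ learns it, and all long responses of the new policy succeed.

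The odds are thus multiplied by $2\rho_0(g)$ in the first round and by $2$ in each later round, which gives $q_n$. Short responses succeed half of the time, which gives the accuracy. □
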